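\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in,letterpaper]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\def\cC{\mathcal{C}}\def\cD{\mathcal{D}}\def\cF{\mathcal{F}}\def\cP{\mathcal{P}}
\def\cQ{\mathcal{Q}}\def\cT{\mathcal{T}}
\def\bE{\mathbb{E}}\def\bG{\mathbb{G}}\def\bM{\mathbb{M}}\def\bP{\mathbb{P}}
\def\bQ{\mathbb{Q}}\def\bR{\mathbb{R}}
\newcommand{\hF}{\widehat F}
\newcommand{\hp}{\widehat p}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\AR}{\mathrm{AR}}
\newcommand{\SR}{\mathrm{SR}}

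\title{Finite-Sample Validity and Asymptotic Optimality of\\ Adaptive Robust Loss Certificates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\footnotesize
\begin{tabular}{l@{} p{350pt}}
\hline\\[-.2em]
\textsc{Abstract}: \ & We study discrete time control of a system driven by observed i.i.d.\ noise whose law, on a known compact subset of $\bR^d$, is unknown. In nonparametric adaptive robust control, nature draws each observation from a law in a Wasserstein ball around the running empirical distribution, which her draws then update. We show what this game guarantees under the true law. First, for explicit deterministic radii of confidence level $1-\alpha$, an event of worst-case probability $\delta$ in the game has probability at most $2\delta^{1-\alpha}$ under every i.i.d.\ law, for every sample size and horizon. The Bellman equations therefore produce a control and a bound on its loss that holds with any prescribed probability. Second, for losses that are Lipschitz in the noise path and true laws of full support, no other learning controller can certify a smaller bound, to first order as the failure probability tends to zero. Any speed is allowed for scalar noise, and sufficiently fast speeds in higher dimension. Both results extend to exponential criteria. We compute the optimal bound in a portfolio problem, and give an example in which static robust control, unless retuned for each loss, needs a margin larger by a factor $\sqrt2$.\\[1em]
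\textsc{Keywords:} \ & adaptive robust control, model uncertainty, Wasserstein distance, out-of-sample guarantee, statistical optimality, P\'olya urn, utility maximization.\\
\textsc{MSC2020:} \ & 93E35, 93E20, 90C17, 90C39, 62G15, 60F10, 91G10\\[1em]
\hline
\end{tabular}
}

\tableofcontents

\section{Introduction}

The purpose of this paper is to give adaptive robust control a statistical foundation. The method was introduced in \cite{BCCCJ19} to combine online learning with protection against estimation error. It was extended to continuous time in \cite{BhC21}, implemented numerically in \cite{CL21}, and made nonparametric by Bayraktar and Chen \cite{BC23}, whose formulation is our starting point. There the empirical distribution of the noise is part of the state. At each step nature picks a law in a Wasserstein ball around it, and the next observation is drawn from that law.

This game is a fiction. The real noise is i.i.d., whereas nature changes her law at every step and feeds the estimator with samples of her own making. Dynamic programming solves the game, but it leaves two questions open. What does the value guarantee under the true law? And why should one use this game rather than some other way of learning? A related comparison with static robust control is discussed in \cite[Section 2.4]{BC23}, where it is left at a qualitative level.

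For decisions that are fixed once the data have been seen, such questions have good answers. Wasserstein balls give out-of-sample guarantees when they contain the true law, in one period \cite{EK18} and in several \cite{ZS22}. Van Parys, Mohajerin Esfahani and Kuhn \cite{VEK21} went further. They fixed the probability that the true cost exceeds the announced cost, and proved that robust optimization over a relative entropy ball announces the smallest cost. Their principle has been extended to dependent data \cite{SVK24}, to subexponential failure probabilities on finite alphabets \cite{BV21}, and to offline learning of stationary policies in finite Markov decision processes \cite{LKS25}. See also \cite{LVL23}, where a divergence is combined with a transport distance. In these works the uncertainty set is built once, from historical data. Recent work on robustness with online learning, such as \cite{CFS26,FB26}, studies regret instead. We take the notion of optimality from \cite{VEK21}, apply it to the realized loss, and allow all controls that continue to learn. To our knowledge, no optimal method was known in this class.

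Our first result, Theorem~\ref{thm:valid}, concerns noise in a known compact set and explicit deterministic radii of confidence level $1-\alpha$. If $\overline\bP$ denotes worst-case probability in the game, then
\begin{equation}\label{eq:intro}
\bP_F(E)\le 2\,\overline\bP(E)^{1-\alpha}
\end{equation}
for every event $E$ and every noise law $F$. The usual argument, which discards the event that some ball misses $F$, gives $\overline\bP(E)+\alpha$. To reach a failure probability $e^{-b}$ with $n$ scalar observations, that argument needs radii of order $\sqrt{b/n}$. In \eqref{eq:intro} the confidence level enters only the exponent, and radii of order $\sqrt{(\log b)/n}$ suffice. The reason is that nature moves the centers of the balls. She can imitate the true process conditioned on a rare event while staying, most of the time, inside balls of an ordinary confidence level.

Our second result, Theorem~\ref{thm:opt}, is a converse. With $n$ historical observations and $T$ periods, the natural size of a safety margin is $\sqrt{b(1/n+1/T)}$. Assume that the loss is Lipschitz in the noise path and that the true law has full support. Then no control, with any valid bound on its loss, improves on the adaptive robust bound by a fixed fraction of this quantity as $b\to\infty$. For scalar noise there is no further condition on $n$, $T$ and $b$. In higher dimension the margin must dominate the radii. We assume neither convexity nor ergodicity, and the competing method need only be measurable.

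Two limits of these results should be stated at once. Optimality refers to the bound that can be certified, and not to average performance. Also, we make no claim about the plug-in radii used for the computations in \cite{BC23}. Ours are of the concentration type mentioned there as an alternative.

With zero radii the noise in the game is the P\'olya urn of the Bayesian bootstrap \cite{BM73,FHW23}, for which \eqref{eq:intro} is false. Inequality \eqref{eq:intro} is thus a validity property, in the spirit of \cite{CM22}, for a robust version of that urn. Its proof combines the conditioning device of Csisz\'ar and Marton \cite{Csi84,Mar86} with the be-the-leader inequality of online learning \cite{KV05}. For the converse we run the competing control on an auxiliary noise sequence, an idea akin to control with a guide in differential games \cite{KS88}. The main work is to construct that sequence.

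Section~\ref{sec:sets} specifies the uncertainty sets and Section~\ref{sec:cert} defines the adaptive robust certificates. Validity is proved in Section~\ref{sec:valid} and optimality in Section~\ref{sec:opt}. In Section~\ref{sec:app} we treat the portfolio problem and make the comparison with static robust control.

\section{Certified Stochastic Control Subject to Model Uncertainty}\label{sec:setup}

Let $K\subset[0,1]^d$ be compact, with the metric given by the maximum norm $|\cdot|$, and let $\cP(K)$ be the set of probability measures on $K$. Fix integers $n,T\ge1$, and put
\[
N=n+T,\qquad \cT'=\{n,\dots,N-1\},\qquad s=\sqrt{1/n+1/T}.
\]
The noise $Z_1,\dots,Z_N$ is i.i.d.\ with an unknown law in $\cP(K)$, and we write $\bP_F=F^{\otimes N}$. The observations $Z_{1:n}$ are historical data. Control starts at time $n$, and the state evolves in a Euclidean space by
\begin{equation}\label{eq:dyn}
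X_{t+1}=S(t,X_t,\varphi_t,Z_{t+1}),\quad t\in\cT',\qquad X_n=x_0 .
\end{equation}
A \emph{control} $\varphi$ is a sequence of Borel functions $\varphi_t(Z_{1:t})$ with values in a compact metric space $A$. The maps $S(t,\cdot)$ and the loss function $\ell$ are continuous. We write $L(a,z)$ for $\ell(X_N)$ as a function of the action sequence $a$ and the noise path $z$, and $L^\varphi$ for the loss under $\varphi$, a bounded function on $K^N$. Running costs can be included in the state.

A \emph{certificate} is a real Borel function $U$ of the historical data. For $b,\theta>0$ we say that the pair $(\varphi,U)$ is
\begin{align*}
\text{\emph{$b$-valid}}\quad&\text{if}\quad \bP_F(L^\varphi>U)\le e^{-b}\quad\text{for all }F\in\cP(K),\\
\text{\emph{$\theta$-safe}}\quad&\text{if}\quad \bE_F\big[e^{\theta(L^\varphi-U)}\big]\le1\quad\text{for all }F\in\cP(K).
\end{align*}
In the first case $U$ is a prediction bound for the realized loss. In the second it is a reserve that an agent with exponential utility finds sufficient under every law. The problem is to make $U$ small. An independent random seed may be adjoined to the historical data without any change in the proofs, so randomized methods are covered.

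For a signed measure $\lambda$ on $K$ with $\lambda(K)=0$, let $\|\lambda\|$ be the supremum of $\lambda(f)=\int f\,d\lambda$ over $1$-Lipschitz $f$, and let $|\lambda|_\TV$ be the total mass of its variation. Then $\|\lambda\|\le|\lambda|_\TV$, and $\|F-G\|\le1$ is the Wasserstein distance of order one on $\cP(K)$. Relative entropy is denoted by $\KL$. We use its chain rule, joint convexity, the data processing inequality, Pinsker's inequality $|F-G|_\TV^2\le2\KL(F\|G)$, and the bounds
\begin{align}
\bQ(E)\log\frac1{\bP(E)}&\le\KL(\bQ\|\bP)+\log2,\label{eq:fano}\\
\bE_\bQ[Y]&\le\KL(\bQ\|\bP)+\log\bE_\bP[e^Y].\label{eq:dv}
\end{align}

\subsection{Uncertainty Sets Around the Empirical Distribution}\label{sec:sets}

The empirical distribution $\hF_t=t^{-1}\sum_{i\le t}\delta_{Z_i}$ satisfies $\hF_{t+1}=R(t,\hF_t,Z_{t+1})$ for the continuous map $R(t,\mu,z)=(t\mu+\delta_z)/(t+1)$. Given deterministic radii $r_t>0$, the uncertainty sets are
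\[
\cC_t(\mu)=\{G\in\cP(K):\|G-\mu\|\le r_t\},\qquad t\in\cT'.
\]

We need these sets to be confidence regions for dependent data as well. For a $K$-valued process $Z$ adapted to a filtration $(\cF_t)$, let $\nu_t$ be the conditional law of $Z_t$ given $\cF_{t-1}$, and set
\begin{equation}\label{eq:M}
M_t=\frac1t\sum_{i=1}^t\nu_i,\qquad \Pi_t=t(\hF_t-M_t)=\sum_{i=1}^t(\delta_{Z_i}-\nu_i).
\end{equation}
For $0<\alpha\le1/2$, we say that the radii have \emph{level $1-\alpha$} if, for every such process,
\begin{equation}\label{eq:level}
\bP\big(\|\hF_t-M_t\|+1/t\le r_t\ \text{ for all }t\in\cT'\big)\ge1-\alpha .
\end{equation}
For i.i.d.\ data, $M_t$ is the true law. Define the decreasing function
\[
\omega(t)=t^{-1/2}\ \ (d=1),\qquad \omega(t)=t^{-1/2}(2+\log t)\ \ (d=2),\qquad \omega(t)=t^{-1/d}\ \ (d\ge3),
\]
and measure the total size of the radii by
\begin{equation}\label{eq:rho}
\varrho=\omega(n)+\max_{t\in\cT'}r_t+\sum_{t\in\cT'}\frac{r_t}{t+1}.
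\end{equation}
The following is a martingale version of the dyadic estimates in \cite{FG15}.

\begin{lemma}\label{lem:radii}
There are constants $c_d,c_d'$, depending only on $d$, with the following properties.
\begin{enumerate}
\item[(a)] For every adapted process and every $t\ge1$, $\bE\|\hF_t-M_t\|\le c_d\,\omega(t)$.
\item[(b)] The radii
\begin{equation}\label{eq:radii}
r_t=c_d\,\omega(t)\sqrt{\log\frac{2+\log_2(t/n)}{\alpha}}
\end{equation}
have level $1-\alpha$, and for them $\varrho\le c_d'\,\omega(n)\sqrt{\log(1/\alpha)}$, whatever the horizon $T$.
\end{enumerate}
\end{lemma}

\begin{proof}
In this proof $C$ depends only on $d$. Fix an integer $\tau\ge1$ and put $l_0=1+\lfloor d^{-1}\log_2\tau\rfloor$. Let $\cD_l$ be the partition of $[0,1]^d$ into $2^{ld}$ dyadic cubes, and set
\[
w_l=2^{l(d/2-1)},\qquad w=\sum_{l=1}^{l_0}w_l,\qquad \|\lambda\|_*^2=\sum_{l=1}^{l_0}w_l\sum_{Q\in\cD_l}\lambda(Q)^2 .
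\]
Extend a $1$-Lipschitz function $f$ to $[0,1]^d$, and let $f_l$ equal on each cube of $\cD_l$ the value of $f$ at its center. Then $|f_l-f_{l-1}|\le2^{-l}$ and $|f-f_{l_0}|\le2^{-l_0}$. Two applications of the Cauchy--Schwarz inequality give
\[
\|\lambda\|\le\sum_{l=1}^{l_0}2^{-l}\sum_{Q\in\cD_l}|\lambda(Q)|+2^{-l_0}|\lambda|_\TV\le\sqrt w\,\|\lambda\|_*+\tau^{-1/d}|\lambda|_\TV .
\]
By \cite[Theorem 3.5]{Pin94}, a Hilbert space valued martingale started at zero, with increments of norm at most $c$, exceeds $c\sqrt{2\tau y}$ in norm by time $\tau$ with probability at most $2e^{-y}$. The increments of $\Pi_t$ have $\|\cdot\|_*$-norm at most $\sqrt{2w}$. Also $|\Pi_t|_\TV\le2t$, $w\le C\sqrt\tau\,\omega(\tau)$ and $\tau^{-1/d}\le\omega(\tau)$. Hence
\begin{equation}\label{eq:max}
\bP\Big(\max_{t\le\tau}\|\Pi_t\|>C\tau\,\omega(\tau)\sqrt y\Big)\le2e^{-y},\qquad y\ge1 .
\end{equation}
Integrating in $y$ proves (a).

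For (b), apply \eqref{eq:max} with $\tau=2^{j+1}n$ and $y_j=\log(2(j+1)(j+2)/\alpha)$, $j\ge0$. The exceptional probabilities sum to at most $\alpha$, and $y_j\le3\log((j+2)/\alpha)$. Outside the exceptional events, $\|\hF_t-M_t\|\le2C\omega(t)\sqrt{y_j}$ for $2^jn\le t<2^{j+1}n$. Since $1/t\le\omega(t)$, \eqref{eq:level} holds for large $c_d$. Finally, $\omega(2^jn)\le(1+j)2^{-j/\max(d,2)}\omega(n)$. Summing over the same blocks gives the bound on $\varrho$, and also the estimate
\begin{equation}\label{eq:sumomega}
\sum_{t\ge n}\frac{\omega(t)}{t+1}\le C\omega(n),
\end{equation}
which we use later.
\end{proof}

\subsection{Adaptive Robust Certificates}\label{sec:cert}

Let $\cQ$ be the set of laws $\bG$ on $K^N$ under which, for every $t\in\cT'$, the conditional law of $Z_{t+1}$ given $Z_{1:t}$ lies in $\cC_t(\hF_t)$ almost surely. The law of the historical data is unrestricted. The worst-case probability of a Borel set $E$ is
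\[
\overline\bP(E)=\sup_{\bG\in\cQ}\bG(E).
\]
The adaptive robust Bellman equations of \cite{BC23}, for the terminal loss $g\circ\ell$, read
\begin{equation}\label{eq:bellman}
\begin{aligned}
V_N(x,\mu)&=g(\ell(x)),\\
V_t(x,\mu)&=\inf_{a\in A}\ \sup_{G\in\cC_t(\mu)}\int_KV_{t+1}\big(S(t,x,a,z),R(t,\mu,z)\big)\,G(dz),\qquad t\in\cT'.
\end{aligned}
\end{equation}
We use two choices, $g=\mathbf 1_{(u,\infty)}$ and $g(y)=e^{\theta y}$. In the first case we write $V_t^u$ and regard $u$ as an additional, constant, coordinate of the state.

\begin{lemma}\label{lem:dp}
For both choices of $g$, the following hold.
\begin{enumerate}
\item[(a)] Each $V_t$ is finite and lower semicontinuous (l.s.c.), and the infimum in \eqref{eq:bellman} is attained by a Borel function of the state.
\item[(b)] The resulting control $\varphi$ satisfies $\bE_\bG[g(L^\varphi)\,|\,Z_{1:n}]\le V_n(x_0,\hF_n)$ for every $\bG\in\cQ$. Here $u$ may be a Borel function of $Z_{1:n}$.
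\item[(c)] There is a Borel selector $\psi_t(x,\mu,a)\in\cC_t(\mu)$ at which the integral in \eqref{eq:bellman} is at least $e^{-1/T}V_t(x,\mu)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Finiteness holds because the set of states reachable from a given state is compact. The function $V_N$ is nonnegative and l.s.c. If $V_{t+1}$ is so too, then the integral in \eqref{eq:bellman} is l.s.c.\ in the state, the action and $G$ \cite[Proposition 7.31]{BS78}. Take a dense sequence $(\mu_j)$ in $\cP(K)$ and define the continuous maps
\[
\Gamma_j(\mu)=\mu+\frac{r_t}{\max(r_t,\|\mu_j-\mu\|)}(\mu_j-\mu).
\]
The points $\Gamma_j(\mu)$ form a dense subset of $\cC_t(\mu)$. By lower semicontinuity the supremum may be taken over them, and so it is l.s.c. Minimizing an l.s.c.\ function over a compact factor gives an l.s.c.\ function and a Borel minimizer \cite[Proposition 7.33]{BS78}. This proves (a). For (c), take $\Gamma_j(\mu)$ with the first $j$ that has the required property. For (b), note that $V_t(X_t,\hF_t)$ is a $\bG$-supermartingale under the minimizing control.
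\end{proof}

For $b>0$, the \emph{adaptive robust certificate} is
\begin{equation}\label{eq:UAR}
U^\AR_b=\min\{u\in\bR:\ V_n^u(x_0,\hF_n)\le e^{-b}\}.
\end{equation}
The function $u\mapsto V^u_n$ is nonincreasing and l.s.c., and it equals $1$ for small $u$ and $0$ for large $u$. So the minimum exists and is a Borel function of the data. Let $\varphi_b^\AR$ be the control of Lemma~\ref{lem:dp} for $u=U_b^\AR$. For $g(y)=e^{\theta y}$, let $\widetilde\varphi^\AR_\theta$ be the control of Lemma~\ref{lem:dp} and let
\[
\widetilde U^\AR_\theta=\theta^{-1}\log V_n(x_0,\hF_n)
\]
be the adaptive robust certainty equivalent.

\subsection{Validity Under the True Law}\label{sec:valid}

In general $\bP_F$ does not belong to $\cQ$, because $F$ can fall outside the uncertainty sets. To compare them we first record the be-the-leader inequality (cf.\ \cite{KV05}) for relative entropy.

\begin{lemma}\label{lem:btl}
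Let $\nu_1,\dots,\nu_N\in\cP(K)$ and $M_t=t^{-1}\sum_{i\le t}\nu_i$. For every $F\in\cP(K)$,
\[
\sum_{t=1}^N\KL(\nu_t\|M_t)\le\sum_{t=1}^N\KL(\nu_t\|F).
\]
\end{lemma}

\begin{proof}
The case $N=1$ is trivial. The statement for $N-1$, applied with $F=M_N$, bounds the left side by $\sum_{t\le N}\KL(\nu_t\|M_N)$. It remains to use the identity
\[
\sum_{t\le N}\KL(\nu_t\|F)=\sum_{t\le N}\KL(\nu_t\|M_N)+N\KL(M_N\|F).\qedhere
\]
\end{proof}

We can now prove the first main result.

\begin{theorem}\label{thm:valid}
Suppose that the radii have level $1-\alpha$ in the sense of \eqref{eq:level}. Then, for every $F\in\cP(K)$ and every Borel set $E\subset K^N$,
\[
\bP_F(E)\le2\,\overline\bP(E)^{1-\alpha}.
\]
\end{theorem}

\begin{proof}
Assume that $\bP_F(E)>0$ and let $\bQ=\bP_F(\,\cdot\,|E)$. Fix Borel versions $\nu_t(z_{1:t-1})$ of the conditional laws of the coordinates under $\bQ$, and define $M_t$ by \eqref{eq:M}. Observe that $M_t$ is a function of $z_{1:t-1}$. We may therefore define a law $\bG^*$ on $K^N$ under which $Z_{1:n}$ has the same law as under $\bQ$, and $Z_t$ has conditional law $M_t$ for $t>n$. The chain rule and Lemma~\ref{lem:btl}, applied on each path, yield
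\begin{equation}\label{eq:klstar}
\KL(\bQ\|\bG^*)=\bE_\bQ\sum_{t=n+1}^N\KL(\nu_t\|M_t)\le\bE_\bQ\sum_{t=1}^N\KL(\nu_t\|F)=\KL(\bQ\|\bP_F)=\log\frac1{\bP_F(E)} .
\end{equation}

Let $E_0$ be the set of paths on which $M_{t+1}\in\cC_t(\hF_t)$ for all $t\in\cT'$. We have $\|M_{t+1}-M_t\|\le1/(t+1)$. Hence \eqref{eq:level}, applied under $\bQ$, gives $\bQ(E\cap E_0)=\bQ(E_0)\ge1-\alpha$.

Define $\bG$ in the same way as $\bG^*$, except that the kernel $M_{t+1}$ is replaced by $\hF_t$ whenever it lies outside $\cC_t(\hF_t)$. Then $\bG\in\cQ$. The two laws use the same kernels along every path in $E_0$, so
\[
\bG^*(E\cap E_0)=\bG(E\cap E_0)\le\overline\bP(E).
\]
By \eqref{eq:fano} for the event $E\cap E_0$, and by \eqref{eq:klstar},
\[
(1-\alpha)\log\frac1{\overline\bP(E)}\le\log\frac1{\bP_F(E)}+\log2 .\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:valid}
Suppose that the radii have level $1-\alpha$.
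\begin{enumerate}
\item[(a)] If $b\ge2$ and $\alpha=1/b$, then $(\varphi^\AR_{b+4},U^\AR_{b+4})$ is $b$-valid.
\item[(b)] For $\varphi=\widetilde\varphi^\AR_\theta$, every $F\in\cP(K)$ and every $y\ge0$,
\[
\bP_F\big(L^\varphi>\widetilde U^\AR_\theta+y\big)\le2e^{-(1-\alpha)\theta y}.
\]
\item[(c)] If $\alpha<1/2$ and $\theta'=\theta/(1-2\alpha)$, then $\big(\widetilde\varphi^\AR_{\theta'},\,\widetilde U^\AR_{\theta'}+\theta^{-1}\log(2/\alpha)\big)$ is $\theta$-safe.
\end{enumerate}
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:dp}(b), the failure event in (a) has worst-case probability at most $e^{-b-4}$, and $2e^{-(b+4)(1-1/b)}\le e^{-b}$. By the same lemma and Markov's inequality, the event in (b) has worst-case probability at most $e^{-\theta y}$. Both claims now follow from Theorem~\ref{thm:valid}. Integrating (b), with $\theta'$ in place of $\theta$, gives
\[
\bE_F\big[e^{\theta(L^\varphi-\widetilde U^\AR_{\theta'})}\big]\le1+\int_0^\infty2\theta e^{-\alpha\theta'y}\,dy=1+\frac{2(1-2\alpha)}\alpha\le\frac2\alpha ,
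\]
which is (c).
\end{proof}

\begin{remark}
The balls cannot be dispensed with. Let $F$ be uniform on $K=[0,1]^d$, and let $E$ be the event that $Z_{n+1}$ is at distance at least $y=(2n)^{-1/d}/2$ from all historical observations. Then $\bP_F(E)\ge1/2$ and $\overline\bP(E)\le r_n/y$. The conclusion of Theorem~\ref{thm:valid} therefore forces $r_n\ge y/16$. In particular it fails for the P\'olya urn, and for $d\ge3$ the power of $n$ in \eqref{eq:radii} cannot be improved.
\end{remark}

\subsection{Optimality Analysis}\label{sec:opt}

For the converse we assume that, for all action sequences $a$ and noise paths $z,z'$,
\begin{equation}\label{eq:lip}
|L(a,z)-L(a,z')|\le\frac1T\sum_{t=n+1}^N|z_t-z_t'| .
\end{equation}
The actions are the same on both sides, so this is a condition on the system and not on the controls. After division by a constant independent of $T$, it holds for the time average of a Lipschitz running cost when the dynamics are uniformly contractive in the state and Lipschitz in the noise. It also holds for the growth rate of a portfolio.

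We will show that whatever nature can do in the game at a given entropy cost can be imitated, at a slightly smaller cost, under a mixture of i.i.d.\ laws. A \emph{tilted strategy} of nature is a sequence of pairs $(G_t,\nu_t)\in\cP(K)^2$, $n<t\le N$, which are Borel functions of the observations $Z_{1:t-1}$ and the actions $a_{n:t-1}$, and satisfy $G_t\in\cC_{t-1}(\hF_{t-1})$. Its entropy cost is
\[
I=\sum_{t=n+1}^N\KL(\nu_t\|G_t).
\]

\begin{proposition}\label{prop:shadow}
Let $F^*$ have support $K$ and let $0<\eta<1$. There is a constant $C_1$, depending only on $K$, $F^*$ and $\eta$, with the following property. Let $n$, $T$, the radii, a control $\varphi$ and a tilted strategy be given. Then there are a mixture $\bM$ of the laws $\bP_F$, $F\in\cP(K)$, and $K$-valued processes $Z,Z'$ adapted to a filtration $(\cF_t)$, such that the following hold when the strategy is evaluated along $Z$ and the actions $a_t=\varphi_t(Z'_{1:t})$.
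\begin{enumerate}
\item[(a)] The variables $Z_t=Z_t'$, $t\le n$, are i.i.d.\ with law $F^*$. For $t>n$, the conditional law of $Z_t$ given $\cF_{t-1}$ is $\nu_t$.
\item[(b)] For every event $D\in\sigma(Z_{1:n})$ of positive probability,
\[
\KL\big(\operatorname{Law}(Z'\,|\,D)\,\|\,\bM\big)\le(1-\eta/2)\,\bE[I\,|\,D]+C_1/\bP(D).
\]
\item[(c)] There is a random variable $\zeta\ge0$ with $\bE\zeta\le C_1(\varrho+s)$ such that
\[
\frac1T\sum_{t=n+1}^N|Z_t-Z'_t|\le4\eta s\sqrt I+\zeta .
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Constants $C$ in this proof depend only on $K$, $F^*$ and $\eta$.

\emph{Step 1: a finite dimensional model.} Choose a Lipschitz partition of unity $\chi_1,\dots,\chi_k$ on $K$ such that each set $\{\chi_j>0\}$ is nonempty and has diameter at most $\eta$. Let $\Lambda\ge1$ bound the Lipschitz constants. By the support assumption, $p_j=F^*(\chi_j)>0$. Define
\[
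F_j=\chi_jF^*/p_j,\qquad F[v]=\sum_jv_jF_j\quad(v\in\bR^k),\qquad \chi\lambda=(\lambda(\chi_j))_{j\le k},
\]
so that $F[p]=F^*$. If $f$ is $1$-Lipschitz, then $|f-\sum_j\chi_jF_j(f)|\le\eta$ on $K$. Thus $\|\lambda-F[\chi\lambda]\|\le\eta|\lambda|_\TV$ whenever $\lambda(K)=0$. Since also $\|F[\chi\lambda]\|\le|\lambda|_\TV$, we get
\begin{equation}\label{eq:proj}
\|\lambda-\kappa F[\chi\lambda]\|\le2\eta|\lambda|_\TV,\qquad 1-\eta\le\kappa\le1 .
\end{equation}

Put $\gamma=\frac\eta2\min_jp_j$ and $m=\gamma n$. Draw a probability vector from the Dirichlet law with parameter $mp$. Given this vector, draw i.i.d.\ labels $J_t$ from it, and given the labels draw independent points $Z_t'\sim F_{J_t}$. Let $\bM_0$ be the law of $(J_t,Z_t')_{t\le N}$ and $\bM$ the law of $Z'$. Then $\bM$ is a mixture of i.i.d.\ laws. Under $\bM_0$, the conditional law of $(J_{t+1},Z'_{t+1})$ given the past is $\hp_{t,j}F_j(dz)$, where
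\[
\hp_t=\frac{mp+\sum_{i\le t}\mathbf e_{J_i}}{m+t}
\]
and $\mathbf e_1,\dots,\mathbf e_k$ is the standard basis of $\bR^k$.

\emph{Step 2: the coupling.} We construct $(Z_t,Z'_t,J_t)$ recursively and let $(\cF_t)$ be the filtration they generate. For $t\le n$, take i.i.d.\ triples with $J_t\sim p$ and $Z_t=Z_t'\sim F_{J_t}$. For $t>n$ the pair $(G_t,\nu_t)$ is $\cF_{t-1}$-measurable. Set
\[
\Delta_t=\nu_t-G_t,\qquad \kappa_t=(1-\eta)\frac{m+t}t\in[1-\eta,\,1-\eta+\gamma],
\]
and define the probability vector
\begin{equation}\label{eq:q}
q_t=\begin{cases}\hp_{t-1}+\kappa_t\,\chi\Delta_t&\text{if }\hp_{t-1}\ge\kappa_t\,\chi G_t\text{ coordinatewise},\\ \hp_{t-1}&\text{otherwise.}\end{cases}
\end{equation}
Draw $(Z_t,Z'_t)$ from an optimal coupling of $\nu_t$ and $F[q_t]$. Such a coupling can be chosen measurably in its marginals \cite[Corollary 5.22]{Vil09}. Then draw $J_t$ given $Z'_t$ by Bayes' rule, so that $(J_t,Z'_t)$ has conditional law $q_{t,j}F_j(dz)$. Property (a) holds, and
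\begin{equation}\label{eq:couple}
\bE\big[|Z_t-Z_t'|\,\big|\,\cF_{t-1}\big]=\|\nu_t-F[q_t]\| .
\end{equation}

\emph{Step 3: the entropy bound.} In the first case of \eqref{eq:q} we have $q_t=\kappa_t\chi\nu_t+v$ and $\hp_{t-1}=\kappa_t\chi G_t+v$ with the same vector $v\ge0$. Joint convexity and data processing give, in both cases,
\begin{equation}\label{eq:klq}
\KL(q_t\|\hp_{t-1})\le\kappa_t\KL(\nu_t\|G_t)\le(1-\eta/2)\KL(\nu_t\|G_t).
\end{equation}
For $0\le t<n$ we have $\hp_{t,j}\ge mp_j/(m+t)$ and $\bE(\hp_{t,j}-p_j)^2\le p_j/(m+t)$. Therefore
\[
\bE\KL(p\|\hp_t)\le\bE\sum_j\frac{(p_j-\hp_{t,j})^2}{\hp_{t,j}}\le\frac km .
\]
Let $Y$ be the log-likelihood ratio of $(J_t,Z'_t)_{t\le n}$ between our construction and $\bM_0$. By the chain rule, $\bE Y\le kn/m=k/\gamma$. Also $\bE Y^-\le\bE e^{-Y}\le1$. After conditioning on $D$, the relative entropy of these first $n$ pairs with respect to $\bM_0$ is thus
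\[
\log\frac1{\bP(D)}+\bE[Y\,|\,D]\le\frac{k/\gamma+2}{\bP(D)} .
\]
For $t>n$, conditioning on $D$ does not change conditional laws given $\cF_{t-1}$. The law of $(J_t,Z_t')$ given only the earlier pairs is an average of the laws $q_{t,j}F_j(dz)$, and $\hp_{t-1}$ is a function of those pairs. By convexity, the $t$-th term of the chain rule is at most $\bE[\KL(q_t\|\hp_{t-1})\,|\,D]$. Summing \eqref{eq:klq} and then forgetting the labels proves (b).

\emph{Step 4: the two estimators move together.} For $n\le t\le N$ define
\[
H_t=\sum_{i=n+1}^t\frac{\Delta_i}i,\qquad
\Xi_t=\hF_n-F^*+\sum_{i=n+1}^t\frac{\delta_{Z_i}-\nu_i}i,\qquad
\xi_t=\hp_n-p+\sum_{i=n+1}^t\frac{\mathbf e_{J_i}-q_i}{m+i}.
\]
From $\hF_i-\hF_{i-1}=(\delta_{Z_i}-\hF_{i-1})/i$ we obtain
\[
\hF_t=F^*+H_t+\Xi_t+\sum_{i=n+1}^t\frac{G_i-\hF_{i-1}}i .
\]
By \eqref{eq:rho}, the measures $W_t=G_{t+1}-F^*-H_t$ satisfy
\begin{equation}\label{eq:W}
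\|W_t-\Xi_t\|\le\varrho,\qquad t\in\cT'.
\end{equation}
In the notation \eqref{eq:M}, summation by parts gives $\Xi_t=\Pi_t/t+\sum_{i=n}^{t-1}\Pi_i/(i(i+1))$. Lemma~\ref{lem:radii}(a) and \eqref{eq:sumomega} imply $\bE\|\Xi_t\|\le C\omega(n)$, and hence
\begin{equation}\label{eq:EW}
\bE\|W_t\|\le C\varrho .
\end{equation}

The processes $\xi_t$ and $\chi\Xi_t$ are martingales in $\bR^k$. Their squared Euclidean norms have expectation at most $1/n+\sum_{i>n}i^{-2}\le2/n$. By Doob's inequality, the event $\Omega_0$ that both norms stay below $\gamma/3$ satisfies $\bP(\Omega_0^c)\le C/n$. If $\Lambda\varrho>\gamma/3$, then (c) holds with $\zeta=1$. We may therefore assume that $\Lambda\varrho\le\gamma/3$. By \eqref{eq:W}, all coordinates of $\chi W_t$ are then at most $2\gamma/3$ in absolute value on $\Omega_0$.

We claim that on $\Omega_0$ the first case of \eqref{eq:q} occurs at every time. Suppose that it has occurred at all times $i$ with $n<i<t$. Since $\hp_i-\hp_{i-1}=(\mathbf e_{J_i}-\hp_{i-1})/(m+i)$ and $\kappa_i/(m+i)=(1-\eta)/i$, we have
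\begin{equation}\label{eq:phat}
\hp_{t-1}=p+(1-\eta)\chi H_{t-1}+\xi_{t-1}.
\end{equation}
Consequently
\[
\hp_{t-1}-(1-\eta)\chi G_t=\eta p+\xi_{t-1}-(1-\eta)\chi W_{t-1}.
\]
The term $H_{t-1}$, which need not be small, has cancelled. Each coordinate of the right side is at least $2\gamma-\gamma/3-2\gamma/3=\gamma$. As $\kappa_t\le1-\eta+\gamma$, the first case occurs at time $t$. This proves the claim, and shows that \eqref{eq:phat} holds on $\Omega_0$ for all $t>n$.

\emph{Step 5: the distance bound.} On $\Omega_0$, \eqref{eq:q} and \eqref{eq:phat} give
\[
\nu_t-F[q_t]=\big(H_{t-1}-(1-\eta)F[\chi H_{t-1}]\big)+\big(\Delta_t-\kappa_tF[\chi\Delta_t]\big)+W_{t-1}-F[\xi_{t-1}].
\]
Writing $|\cdot|_1$ for the $\ell^1$ norm, we deduce from \eqref{eq:proj} that
\[
\|\nu_t-F[q_t]\|\le2\eta\big(|H_{t-1}|_\TV+|\Delta_t|_\TV\big)+\|W_{t-1}\|+|\xi_{t-1}|_1 .
\]
The Pinsker and Cauchy--Schwarz inequalities give $|H_{t-1}|_\TV\le\sqrt{2I/n}$ and $T^{-1}\sum_t|\Delta_t|_\TV\le\sqrt{2I/T}$. The sum of these two bounds is at most $2s\sqrt I$. So the inequality in (c) holds everywhere with
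\[
\zeta=\mathbf 1_{\Omega_0^c}+\frac1T\sum_{t=n+1}^N\big(\|W_{t-1}\|+|\xi_{t-1}|_1\big)+\frac1T\Big|\sum_{t=n+1}^N\big(|Z_t-Z'_t|-\|\nu_t-F[q_t]\|\big)\Big| .
\]
By \eqref{eq:couple}, the last sum is a martingale with increments bounded by one. Using \eqref{eq:EW}, we conclude that $\bE\zeta\le C/n+C\varrho+\sqrt{2k/n}+T^{-1/2}\le C_1(\varrho+s)$.
\end{proof}

The second main result follows by applying the proposition to a strategy that is read off from the Bellman equations. Its constants are the same for all systems, horizons and competing methods.

\begin{theorem}\label{thm:opt}
Let $F^*$ have support $K$ and let $0<\varepsilon<1$. There are constants $c,C>0$, depending only on $K$, $F^*$ and $\varepsilon$, such that the following hold for all $n$, $T$, all radii, and all control problems satisfying \eqref{eq:lip}.
\begin{enumerate}
\item[(a)] If $b\ge C$, $b\le b'\le(1+c)b$ and $(\varphi,U)$ is $b$-valid, then
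\[
\bP_{F^*}\big(U^\AR_{b'}\le U+\varepsilon s\sqrt b+C\varrho\big)\ge1-\varepsilon .
\]
\item[(b)] If $\theta s\ge C$, $\theta\le\theta'\le(1+c)\theta$ and $(\varphi,U)$ is $\theta$-safe, then
\[
\bP_{F^*}\big(\widetilde U^\AR_{\theta'}\le U+\varepsilon\theta s^2+C\varrho\big)\ge1-\varepsilon .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Put $\eta=(\varepsilon/32)^2$ and $c=\eta/8$, and let $C_1$ be given by Proposition~\ref{prop:shadow}.

We first attach a tilted strategy to a solution of \eqref{eq:bellman}. Let $X$ follow \eqref{eq:dyn} with the actions $a_t$ and the noise $Z$, and write $v_t=V_t(X_t,\hF_t)$. Let $h_t(z)$ be the value that $v_t$ takes if $Z_t=z$. With the selector of Lemma~\ref{lem:dp}(c), set
\[
G_t=\psi_{t-1}(X_{t-1},\hF_{t-1},a_{t-1}),\qquad \nu_t(dz)=\frac{h_t(z)\,G_t(dz)}{G_t(h_t)}\quad\text{if }v_{t-1}>0,
\]
and $\nu_t=G_t$ if $v_{t-1}=0$. Apply Proposition~\ref{prop:shadow} to this strategy and to the competing control $\varphi$. On $\{v_n>0\}$, all $v_t$ are positive almost surely, and $G_t(h_t)\ge e^{-1/T}v_{t-1}$ gives
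\[
0\le\KL(\nu_t\|G_t)=\nu_t(\log h_t)-\log G_t(h_t)\le\bE[\log v_t\,|\,\cF_{t-1}]-\log v_{t-1}+1/T .
\]
The variables $\log v_t$ are bounded above, and this inequality shows inductively that their conditional expectations given $\cF_n$ are finite. Summing over $t$, we obtain
\begin{equation}\label{eq:doob}
\bE[I\,|\,\cF_n]\le\bE[\log g(L(a,Z))\,|\,\cF_n]-\log v_n+1\qquad\text{on }\{v_n>0\}.
\end{equation}
Note also that $L(a,Z')=L^\varphi(Z')$, and that $U$ takes the same value on $Z$ and on $Z'$.

\emph{Proof of (a).} Let $y=\varepsilon s\sqrt b+C\varrho$, and suppose that $D=\{U+y<U^\AR_{b'}\}$ has probability greater than $\varepsilon$. Use $g=\mathbf 1_{(u,\infty)}$ with $u=U+y$. By \eqref{eq:UAR}, $v_n>e^{-b'}$ on $D$. Hence $v_N=1$, that is, $L(a,Z)>U+y$, almost surely on $D$. For $b\ge2$, \eqref{eq:doob} gives
\[
\bE[I\,|\,D]\le(1+c)b+1\le2b .
\]
Set $C_2=8C_1/(\eta\varepsilon)$. By Markov's inequality, each of the events $\{I>16b/\eta\}$ and $\{\zeta>C_2(\varrho+s)\}$ has conditional probability at most $\eta/8$ given $D$. Outside these events, \eqref{eq:lip} and Proposition~\ref{prop:shadow}(c) imply
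\[
|L(a,Z)-L(a,Z')|\le16\sqrt\eta\,s\sqrt b+C_2(\varrho+s)\le y,
\]
provided that $C\ge\max(C_2,(2C_2/\varepsilon)^2)$. Thus $\bP(L^\varphi(Z')>U\,|\,D)\ge1-\eta/4$.

On the other hand $\bM(L^\varphi>U)\le e^{-b}$, because $\bM$ is a mixture of i.i.d.\ laws. From \eqref{eq:fano} and Proposition~\ref{prop:shadow}(b),
\[
(1-\eta/4)b-\log2\le(1-\eta/2)\big((1+c)b+1\big)+C_1/\varepsilon\le(1-3\eta/8)b+1+C_1/\varepsilon .
\]
This is impossible for $b\ge C$ when $C$ is large.

\emph{Proof of (b).} Let $y=\varepsilon\theta s^2+C\varrho$, and suppose that $D=\{U+y<\widetilde U^\AR_{\theta'}\}$ has probability greater than $\varepsilon$. Use $g=\exp(\theta'\,\cdot)$ and write $\bar I=\bE[I\,|\,D]$, which is finite by \eqref{eq:doob}. We have
\begin{align*}
\theta\,\bE[\widetilde U^\AR_{\theta'}-L(a,Z)\,|\,D]&\le1-(1-\eta/4)\bar I,\\
\theta\,\bE[L(a,Z)-L(a,Z')\,|\,D]&\le4\eta\theta s\sqrt{\bar I}+\theta C_1(\varrho+s)/\varepsilon,\\
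\theta\,\bE[L^\varphi(Z')-U\,|\,D]&\le(1-\eta/2)\bar I+C_1/\varepsilon .
\end{align*}
The first line follows from \eqref{eq:doob}, since $1-\eta/4\le\theta/\theta'\le1$. The second follows from \eqref{eq:lip}, Proposition~\ref{prop:shadow}(c) and Jensen's inequality. The third follows from \eqref{eq:dv} and Proposition~\ref{prop:shadow}(b), since $\bE_\bM[e^{\theta(L^\varphi-U)}]\le1$. Add the three lines and use $4\eta\theta s\sqrt{\bar I}-\eta\bar I/4\le16\eta\theta^2s^2$. As $16\eta\le\varepsilon/2$, we get
\[
\varepsilon\theta^2s^2+C\theta\varrho=\theta y\le\frac\varepsilon2\theta^2s^2+\frac{C_1}\varepsilon(\theta\varrho+\theta s+1)+1 .
\]
This is impossible for $\theta s\ge C$ when $C$ is large.
\end{proof}

The radii required by Theorem~\ref{thm:valid} are small enough for Theorem~\ref{thm:opt}, so a single method has both properties. Below, $n$, $T$, $b$ and the control problem vary along a sequence, $K$ is fixed, and $o_\bP$ refers to $\bP_{F^*}$.

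\begin{corollary}\label{cor:opt}
Use the radii \eqref{eq:radii} with $\alpha=1/b$, where $b>2$. Assume that \eqref{eq:lip} holds, that $F^*$ has support $K$, that $b\to\infty$, and that
\begin{equation}\label{eq:dim}
\omega(n)\sqrt{\log b}=o(s\sqrt b).
\end{equation}
Then $(\varphi^\AR_{b+4},U^\AR_{b+4})$ is $b$-valid, and every sequence of $b$-valid pairs $(\varphi,U)$ satisfies
\[
U^\AR_{b+4}\le U+o_\bP(s\sqrt b).
\]
For $\theta=\sqrt b/s$, the pair in Corollary~\ref{cor:valid}(c) is optimal in the same sense among $\theta$-safe pairs. Condition \eqref{eq:dim} is automatic if $d=1$, and it holds in every dimension if $b$ is proportional to $n$.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:radii}(b) and \eqref{eq:dim}, $\varrho=o(s\sqrt b)$. Apply Corollary~\ref{cor:valid}, and Theorem~\ref{thm:opt} with arbitrary $\varepsilon$. In the exponential case note that $\theta s^2=s\sqrt b$, $\theta'/\theta\to1$ and $\theta^{-1}\log(2b)=o(s\sqrt b)$. The last assertion follows from $s\ge n^{-1/2}$.
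\end{proof}

\section{Certified Utility Maximization and Static Robust Control}\label{sec:app}

Consider the market of \cite[Section 3]{BC23}. The investor holds a fraction $\varphi_t\in A=[0,1]$ of her wealth in a stock with log-return $Z_{t+1}$, and the rest in an account with interest rate $r_f>-1$. We assume that the log-returns lie in a known compact set $K\subset\bR$ of diameter at most one, which is a translate of a subset of $[0,1]$. The negative of the growth rate of wealth is
\begin{equation}\label{eq:additive}
L^\varphi=\frac1T\sum_{t\in\cT'}f(\varphi_t,Z_{t+1}),
\end{equation}
where $f(a,z)=-\log((1-a)(1+r_f)+ae^z)$. This function is $1$-Lipschitz in $z$, so \eqref{eq:lip} holds.

Maximizing power utility with relative risk aversion $1+\beta>1$ means minimizing the expectation of $e^{\theta L^\varphi}$ with $\theta=\beta T$. If $T\to\infty$ with $T/n$ bounded, then $\theta s\to\infty$ while $\theta s^2$ stays bounded. By Corollary~\ref{cor:opt}, under any return law with support $K$, no $\theta$-safe method promises a certainty equivalent growth rate that exceeds the adaptive robust one of Corollary~\ref{cor:valid}(c) by more than $o_\bP(1)$.

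\subsection{The Optimal Safety Margin}

We now compute the certificate for additive losses. The answer shows that $s\sqrt b$ is the exact order of the margin, so that the error term in Corollary~\ref{cor:opt} is of lower order.

\begin{proposition}\label{prop:margin}
Let $d=1$ and let the loss have the form \eqref{eq:additive}, with $f$ continuous and $1$-Lipschitz in $z$. Suppose that $F^*$ has support $K$, that $a\mapsto F^*(f(a,\cdot))$ attains its minimum $f^*$ at a unique point $a^*$, and that $\sigma^2=\Var_{F^*}f(a^*,\cdot)>0$. If $b\to\infty$ and $s^2b\to0$, then with the radii of Corollary~\ref{cor:opt},
\[
U^\AR_{b+4}=f^*+(1+o_\bP(1))\,\sigma\sqrt{2b\Big(\frac1n+\frac1T\Big)} .
\]
\end{proposition}

\begin{proof}
Write $h=f(a^*,\cdot)$, whose oscillation is at most one, and fix $0<\varepsilon<1/2$.

For the upper bound, compare with the constant control $a^*$ and the certificate
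\[
U=\begin{cases}\hF_n(h)+s\sqrt{2b(\sigma^2+2\varepsilon)}+s^2b&\text{if }\Var_{\hF_n}h\le\sigma^2+\varepsilon,\\ \max_Kh&\text{otherwise.}\end{cases}
\]
Under $\bP_F$, the variable $L^\varphi-\hF_n(h)$ is a sum of independent centered terms bounded by $s^2$, with total variance $s^2\Var_Fh$. If $\Var_Fh\le\sigma^2+2\varepsilon$, Bernstein's inequality gives $\bP_F(L^\varphi>U)\le e^{-b}$. Otherwise, Hoeffding's inequality for the first two moments shows that the first case has probability at most $4e^{-2n\varepsilon^2/9}$. This is eventually below $e^{-b}$, because $b=o(n)$. The pair is therefore eventually $b$-valid. Under $F^*$ we have $U=f^*+s\sqrt{2b(\sigma^2+2\varepsilon)}+o_\bP(s\sqrt b)$, and Corollary~\ref{cor:opt} gives the upper bound.

For the lower bound, let $(\varphi,U)$ be any $b$-valid pair. Suppose that
\[
\bP_{F^*}\big(U\le f^*+(1-2\varepsilon)\sigma s\sqrt{2b}\big)\ge p_0>0
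\]
along a subsequence. Set $F_\tau=(1+\tau(h-f^*))F^*$ with $\tau=(1-\varepsilon)s\sqrt{2b}/\sigma\to0$, and let $\bQ=(F^*)^{\otimes n}\otimes F_\tau^{\otimes T}$. Minimizers $a_\tau$ of $F_\tau(f(a,\cdot))$ converge to $a^*$, so
\[
\min_aF_\tau(f(a,\cdot))\ge f^*+\tau F^*\big((h-f^*)f(a_\tau,\cdot)\big)=f^*+\tau\sigma^2+o(\tau).
\]
Under $\bQ$, the loss $L^\varphi$ is at least this minimum plus a martingale term of variance at most $1/T=o(\tau^2)$. Hence $\bQ(L^\varphi>U)\ge p_0-o(1)$. Put $\tau'=\tau T/N$. By Taylor expansion, $\log(d\bQ/d\bP_{F_{\tau'}})$ has $\bQ$-variance $O(b)$ and $\bQ$-mean
\[
(1+o(1))\frac{\sigma^2}2\big(n\tau'^2+T(\tau-\tau')^2\big)=(1+o(1))(1-\varepsilon)^2b .
\]
It is thus below $(1-\varepsilon)b$ with $\bQ$-probability tending to one. We conclude that $\bP_{F_{\tau'}}(L^\varphi>U)\ge(p_0-o(1))e^{-(1-\varepsilon)b}$, which contradicts validity.
\end{proof}

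In the portfolio problem, the assumptions on $a^*$ and $\sigma$ hold if $F^*$ is not a point mass and $\bE_{F^*}[e^{Z_1}]>1+r_f$. Neither the radii nor a Lipschitz constant appear in the answer. For $T\gg n$ the margin is $\sigma\sqrt{2b/n}$, the variance penalty that is optimal for one-period decisions on finite alphabets \cite{BV21}. The Bellman equations produce it without any estimate of the variance being supplied.

\subsection{Comparison with Static Robust Control}

The static robust certificate $U^\SR$ is defined as in \eqref{eq:UAR}, with a threshold $e^{-b'}$, but with every set $\cC_t(\hF_t)$ replaced by one ball of radius $r$ around $\hF_n$. Under the assumptions of Corollary~\ref{cor:opt}, a valid static certificate is never better than the adaptive one to first order. The next example shows that no choice of $r$ and $b'$ makes it both valid and optimal for all losses.

\begin{proposition}\label{prop:static}
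Let $K=\{0,1\}$, let $F^*$ be uniform, let $T=n$ be even, and let $b\to\infty$ with $b/n\to0$. Consider the uncontrolled losses
\[
L_1=\frac1n\sum_{t=n+1}^{2n}Z_t,\qquad L_2=\frac1n\sum_{t=n+1}^{2n}(-1)^tZ_t .
\]
Let $r\ge0$ and $b'\ge b$ be deterministic sequences for which the static robust certificate of $L_1$ is $b$-valid. Then, with the adaptive radii of Corollary~\ref{cor:opt}, the certificates of $L_2$ satisfy
\[
U^\SR\ge(1-o_\bP(1))\sqrt{b/n},\qquad U^\AR_{b+4}\le(1+o_\bP(1))\sqrt{b/(2n)} .
\]
\end{proposition}

\begin{proof}
Under every i.i.d.\ law, $L_2$ has mean zero. By Hoeffding's inequality the constant $\sqrt{b/(2n)}$ is a $b$-valid certificate for it, and Corollary~\ref{cor:opt} gives the second claim.

For the first claim we use the moderate deviation principle in the following form, a case of the G\"artner--Ellis theorem \cite[Theorem 2.3.6]{DZ98}. Let $Y$ be a sum of independent centered terms of size $O(1/n)$, with variance $(v+o(1))/n$, $v>0$. Then $\log\bP(Y>y\sqrt{b/n})\sim-y^2b/(2v)$ for each $y>0$, whenever $b\to\infty$ and $b=o(n)$.

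Let $\bar z$ be the mean of the historical data. By the Azuma--Hoeffding inequality, the static certificate of $L_1$ is at most $\bar z+r+\sqrt{b'/(2n)}$. Under $F^*$, the variable $L_1-\bar z$ is centered with variance $1/(2n)$. Validity therefore forces
\begin{equation}\label{eq:static}
r+\sqrt{b'/(2n)}\ge(1-o(1))\sqrt{b/n}.
\end{equation}
Replacing $r$ by $\min(r,\sqrt{b/n})$ and $b'$ by $\min(b',2b)$ preserves \eqref{eq:static} and does not increase the certificate of $L_2$. The event $|\bar z-1/2|\le n^{-1/4}$ has probability tending to one. On it, nature may draw the future observations independently with means $\bar z+(-1)^tr$. Then $L_2$ has mean $r$ and variance $(1+o(1))/(4n)$. For each $0<\varepsilon<1$, it eventually exceeds $r+(1-\varepsilon)\sqrt{b'/(2n)}$ with probability greater than $e^{-b'}$. So $U^\SR$ is at least this number, and \eqref{eq:static} completes the proof.
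\end{proof}

The example isolates the role of learning. An error in the historical mean shifts all future observations in the same direction, and a static ball large enough to cover it also lets nature alternate between its endpoints. In the adaptive game such a shift must come from moving the empirical distribution, and so it persists, as a real estimation error does.

\end{document}
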